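# On the role of the seed in PAC-Bayes bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-dependent PAC-Bayes prior reads part of the sample, and the rest is used to estimate the risk. For a learner that is symmetric in its data, this improves the expected linear oracle bound only if the split is correlated with the learner's random seed. One posterior can be generated from a seed in many ways, and we ask which is best. We study learners that add Gaussian noise to adaptively chosen sums over the data, such as Langevin dynamics on any loss. Let $K$ be the Gram matrix of the per-example updates, and assume its diagonal is polylogarithmically small. We show that the learner's output distribution can be generated, up to negligible total variation, without ever reading a fraction $(1-\epsilon)/(1+\|K\|)$ of the sample. The KL term then vanishes, whereas existing bounds pay for $\operatorname{tr}K$. The fraction is optimal and has no further dependence on the dimension or the number of steps. For Gaussian linear learners we also find the smallest KL term at larger fractions, which is given by reverse water-filling.

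## 1 INTRODUCTION

This paper concerns PAC-Bayes bounds (McAllester, 1999) for a learning rule that is fixed in advance. The rule is a posterior kernel $S\mapsto Q(S)$. The analyst chooses a prior and pays for the Kullback–Leibler (KL) divergence from the posterior to it.

Langford and Blum (2003) observed that the oracle prior $\mathbb E[Q(S)]$ minimizes this cost in expectation. Dziugaite et al. (2021) showed that the resulting bound can still be beaten, by letting the prior read a subsample $S_J$ and estimating the risk on the other $r$ points. Their general proposition takes $J$ independent of the learned weights. In their experiments, however, $J$ consists of the first points that SGD visits, so it is a function of the seed. This distinction matters. With a random data order, SGD is a symmetric kernel, and an independent split never helps a symmetric kernel (Lemma 2.2).

A kernel does not determine its seed. Two programs may have the same output distribution on every sample and use their randomness very differently. We therefore ask:

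> Among all ways of generating a given posterior, which has the smallest KL term? When is that term zero?

Dziugaite et al. separate their bounds from test-set bounds on the ground that the posterior depends on every training point. A KL term of zero would mean that the posterior depends on every point and nevertheless has a test set, which we call *hidden*.

We show that noisy gradient methods have large hidden test sets. Let $K$ be the Gram matrix of the centered per-example updates along the whole trajectory, in units of the noise. When no single example has much influence, $(1-\epsilon)n/(1+\|K\|)$ points can be hidden (Theorem 3.1). This requires no convexity, smoothness or knowledge of the distribution, and the constant is optimal (Proposition 3.3). For Gaussian linear learners we determine the optimal KL term beyond this threshold (Theorem 4.1). For a Gaussian posterior around arbitrary learned weights, only the non-additive part of the weights need be paid for (Corollary 4.4).

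Data-dependent priors for noisy gradient methods were developed by Negrea et al. (2019), Haghifam et al. (2020) and Luo et al. (2022). In those analyses the split is independent of the Gaussian noise, and the KL term accumulates squared norms of gradients or of their differences. In our notation, the bound of Negrea et al. adds a term of order $\sqrt{\operatorname{tr}K/n}$ to the training error. Making such a KL term small hides about $n/\operatorname{tr}K$ points. We replace the trace by the operator norm. Nearly half of the sample can be hidden even when $\operatorname{tr}K=n/\operatorname{polylog}n$.

The closest idea comes from selective inference, where Gaussian randomization serves as a substitute for sample splitting (Tian and Taylor, 2018). Rasines and Young (2023) match the two in Fisher information, and their variance ratio corresponds to our constant. For one statistic of fixed dimension, the central limit theorem makes the two asymptotically equivalent. Our contribution is a total-variation simulation for adaptive learners, in dimensions where that approximation fails.

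The proof borrows three devices: viewing noise as random weights on examples (Wu et al., 2020), extracting an input-independent component from a randomizer (Balle et al., 2019), and simulating adaptive Gaussian queries from one Gaussian observation (Dong et al., 2022; Smith and Thakurta, 2022).

## 2 PRELIMINARIES

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$, and let the loss $\ell$ take values in $[0,1]$. Write $L_{\mathcal D}$ and $L_S$ for risk and empirical risk, $\bar J=[n]\setminus J$, and $\log_+=\max(\log,0)$. All spaces are standard Borel, and $\|\cdot\|$ is the Euclidean or operator norm.

A *seeded split* with $r$ test points is a random element $U$, independent of $S$, together with a set $J=J(U)$ such that $|\bar J|=r$. An *implementation* of $Q$ is a seeded split and a kernel $Q(U,S)$ with $\mathbb E_UQ(U,S)=Q(S)$ for every $S$. We write $W$ for a draw from $Q(U,S)$.

The linear PAC-Bayes bound (Catoni, 2007; McAllester, 2013) can be averaged over the seed.

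**Theorem 2.1 (Linear PAC-Bayes bound).** *Fix $\beta,\delta\in(0,1)$, a seeded split, and kernels $Q(U,S)$ and $P(U,S_J)$. With probability at least $1-\delta$ over $S$,*

$$L_{\mathcal D}\big(\mathbb E_UQ(U,S)\big)\le\frac1\beta\,\mathbb E_UL_{S_{\bar J}}(Q(U,S))+\frac{\mathbb E_U\mathrm{KL}\big(Q(U,S)\,\|\,P(U,S_J)\big)+\log\frac1\delta}{2\beta(1-\beta)r}.\tag{1}$$

For a given implementation, the expected KL term is minimized by the data-dependent oracle prior $\mathbb E[Q(U,S)\mid U,S_J]$. The minimum is $I(W;S\mid S_J,U)$. We study

$$\mathcal I_r(Q)=\inf I(W;S\mid S_J,U),$$

where the infimum is over implementations with $r$ test points.

The next lemma is a form of the inequality of Han (1978). It explains why the split must be tied to the output.

**Lemma 2.2.** *If $Q$ is invariant under permutations of the sample and $J$ is independent of $(W,S)$, then $I(W;S\mid S_J,U)/r\ge I(W;S)/n$.*

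**Definition 2.3.** The kernel $Q$ *hides $r$ points with error* $\mathrm{err}(S)$ if there are a seeded split with $r$ test points and a kernel $P(U,S_J)$, the *simulator*, such that

$$\mathrm{TV}\big(\mathbb E_UP(U,S_J),\,Q(S)\big)\le\mathrm{err}(S)\quad\text{for every }S.$$

Using the simulator as both prior and posterior in (1) bounds $L_{\mathcal D}(Q(S))$ with no KL term, at an additive cost $\mathrm{err}(S)$. A simulator can also be corrected to an exact implementation.

**Lemma 2.4.** *Suppose $Q$ hides $r$ points with $\mathbb E\,\mathrm{err}(S)\le\tau\le1/e$. Suppose also that $\mathbb E\big(\log_+\frac{dQ(S)}{dP_0}(W)\big)^2\le M^2$ for some fixed $P_0$. Then $Q$ has an implementation with $r$ test points such that*

$$I(W;S\mid S_J,U)\le M\sqrt\tau+2\tau\log(e/\tau),\qquad \mathbb EL_{S_{\bar J}}(W)\le\mathbb EL_{\mathcal D}(W)+2\tau .$$

Proofs for this section are in Appendix A.

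## 3 HIDDEN TEST SETS

A *noisy additive learner* computes

$$x_t=b_t(x_{<t})+\sum_{i=1}^ng_{t,i}(x_{<t},z_i)+\xi_t,\qquad t=1,\dots,T,$$

and outputs a function of $x=(x_1,\dots,x_T)$. The $\xi_t\sim\mathcal N(0,I_d)$ are independent, and $b_t,g_{t,i}$ are arbitrary measurable maps.

Stack the updates of example $i$ into $\phi_i=(g_{t,i})_{t\le T}\in\mathbb R^{Td}$. Let $\Phi$ be the matrix with these columns, let $\bar\phi$ be their average, and put

$$K_{ij}=\langle\phi_i-\bar\phi,\ \phi_j-\bar\phi\rangle .$$

These quantities depend on both $S$ and $x$.

Langevin dynamics with step sizes $\eta_t$ and noise scales $\sigma_t$ is an example. If $\hat\Sigma_t$ is the empirical covariance of the per-example gradients at step $t$, then

$$\operatorname{tr}K=\frac1n\sum_t\frac{\eta_t^2}{\sigma_t^2}\operatorname{tr}\hat\Sigma_t,\qquad\|K\|\le\frac1n\sum_t\frac{\eta_t^2}{\sigma_t^2}\|\hat\Sigma_t\|.$$

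Clipping, momentum applied to the noisy gradients, and fixed minibatch schedules are also covered.

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ there is a constant $C=C(\epsilon)$ with the following property. Let $a>0$, $\tau\in(0,1)$, $\Lambda=\log(7n/\tau)$, and*

$$C\Lambda\le r\le\frac{(1-\epsilon)\,n}{1+a}.$$

*Then every noisy additive learner hides $r$ points with error*

$$\mathrm{err}(S)=\tau+\mathbb P\Big[\,\|K\|>a\ \text{ or }\ \max_iK_{ii}>\frac1{C\Lambda^5}\ \Big|\ S\Big].$$

*The set $\bar J$ is uniformly distributed, and the simulator does not depend on $\mathcal D$.*

The probability refers to the original learner on the given sample, so it can be estimated by running that learner. For fixed $\delta$ and $\beta=1-r^{-1/2}$, the resulting bound exceeds the true risk by $O(r^{-1/2}+\mathbb E\,\mathrm{err}(S))$ in expectation, for every bounded loss.

The simulator gives each example one of three roles. Some examples are never read. Almost all the others are upweighted, and the noise is reduced along their updates to offset the variance that subsampling creates. A few receive random weights that correct the remaining discrepancy. Appendix C contains a sketch and a complete proof.

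A simpler simulator has explicit constants and needs no condition on the diagonal.

**Proposition 3.2.** *Let $a>0$, $\tau\in(0,1)$, $p=\exp\big(-a/2-\sqrt{2a\log(n/\tau)}\big)$ and $r\le np/2$. Every noisy additive learner hides $r$ points with error $\tau+e^{-np/8}+\mathbb P[\|\Phi\|^2\ge a\mid S]$.*

The fraction $1/(1+a)$ cannot be improved, even with one step and full knowledge of $\mathcal D$.

**Proposition 3.3.** *Let $Q(S)=\mathcal N(\sum_ig(z_i),I)$ and $a=n\|\operatorname{cov}g(z)\|>0$. Let $\chi$ be the standardized third absolute moment of $g(z)$ along a top eigenvector of its covariance. If $\epsilon\in(0,1]$ and $r\ge(1+\epsilon)n/(1+a)$, then every simulator that hides $r$ points has*

$$\mathbb E\,\mathrm{err}(S)\ge\epsilon/8-2\chi/\sqrt r .$$

If $g(z)$ is Gaussian and $\operatorname{tr}\operatorname{cov}g(z)\le\log^{-7}n$, then with high probability $1+\|K\|\le(1+o(1))(1+a)$ and the diagonal condition holds for polynomially small $\tau$; see (6). The two results therefore meet.

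## 4 OPTIMAL SEEDS FOR GAUSSIAN POSTERIORS

### 4.1 Gaussian linear learners

Let $Q(S)=\mathcal N(\sum_ig(z_i),I_d)$, where $g(z)$ is Gaussian with covariance $A/n$. Let $a_1,\dots,a_d$ be the eigenvalues of $A$, and put $\rho=r/n$. If the seed is used only to pick the split, the data-dependent oracle prior pays $\frac12\sum_j\log(1+\rho a_j)$, so every direction contributes. With the best seed, directions below a threshold cost nothing.

**Theorem 4.1.** *For every $r\in[n]$,*

$$\mathcal I_r(Q)\ge\frac12\sum_j\log_+\big(\rho(1+a_j)\big).$$

*For every $\epsilon\in(0,1)$ there is $C'=C'(\epsilon)$ with the following property. If $n\ge C'$, $C'\log n\le r\le(1-\epsilon)n$ and $\sum_j\min(a_j,1/\rho)\le n/(C'\log^6n)$, then*

$$\mathcal I_r(Q)\le\frac12\sum_j\log_+\big(\rho(1+a_j)+\epsilon\big)+\frac1n .$$

**Example 4.2.** Under a flat prior, the Bayes posterior for the mean of $\mathcal N(\theta,\Sigma)$ is $\mathcal N(\bar z,\Sigma/n)$. After whitening, $A=I_d$. Let $d\le n/\log^7n$, fix $\rho\in(0,1)$, and let $n\to\infty$. For $\rho<1/2$ we get $\mathcal I_r\le1/n$, and for $\rho>1/2$ we get $\mathcal I_r=(1+o(1))\frac d2\log(2\rho)$. Just over half of the data suffices to draw from this posterior. ◁

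**Example 4.3.** Dziugaite et al. (2021, Example 3.2) adapt a linear model of Nagarajan and Kolter (2019). It has $D$ noise coordinates of total variance $\sigma^2$, and posterior variance $\kappa$. They obtain a gain from data by making the step size decrease.

Take instead the constant step size $1$, with $D=n$ and $\sigma^2=2\kappa$. The signal coordinates of the weights are deterministic, and the rescaled noise coordinates have $A=2I_n$. Thus $I(W;S)=\frac n2\log3$. By Lemma 2.2, the expectation of the bound (1) is at least $\log3>1$ for every independent split and every prior.

Proposition 3.2 and Lemma 2.4 give an exact implementation of the same kernel with $r=n^{1-o(1)}$ and expected KL term at most $1/n$. Its expected bound is at most $\mathbb EL_{\mathcal D}(Q(S))+n^{-1/2+o(1)}$. Changing only the seed turns a vacuous bound into an asymptotically exact one. ◁

### 4.2 Arbitrary learned weights

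Now let $Q(S)=\mathcal N(w_S,\sigma^2I)$ for an arbitrary map $S\mapsto w_S$, such as SGD. Fix a vector $w_0$ and functions $\psi_i$ that predict the influence of each example. Put

$$\Delta(S)=w_S-w_0-\sum_i\psi_i(z_i),$$

and let $K$ be the centered Gram matrix of the vectors $\sqrt2\,\psi_i(z_i)/\sigma$.

**Corollary 4.4.** *Fix $\beta,\delta\in(0,1)$ and parameters as in Theorem 3.1. There are a seeded split and a kernel $Q(U,S)$, not depending on $\mathcal D$, such that the following holds with probability at least $1-\delta$. If $\|K\|\le a$ and $\max_iK_{ii}\le1/(C\Lambda^5)$, then*

$$L_{\mathcal D}(Q(S))\le\tau+\frac1\beta\,\mathbb E_UL_{S_{\bar J}}(Q(U,S))+\frac{\|\Delta(S)\|^2/\sigma^2+\log\frac1\delta}{2\beta(1-\beta)r}.$$

One may first condition on a prefix of the data, take $w_0$ to be the weights learned on it, and let the $\psi_i$ depend on it. Dziugaite et al. then pay $\|w_S-w_0\|^2/(2\sigma^2)$. Here the predicted influences are subtracted first, including those of the points on which the risk is estimated.

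# Supplementary Materials

## A Proofs for Section 2

**Theorem 2.1.** Let $\lambda=2(1-\beta)$. Since $1-e^{-\lambda}\ge\lambda\beta$, we have $\mathbb E_ze^{-\lambda\ell(w,z)}\le e^{-\lambda\beta L_{\mathcal D}(w)}$. Hence

$$\mathbb E_S\,\mathbb E_U\,\mathbb E_{w\sim P(U,S_J)}\exp\big(\lambda r(\beta L_{\mathcal D}(w)-L_{S_{\bar J}}(w))\big)\le1 .$$

Apply Markov's inequality in $S$, and then the Donsker–Varadhan inequality to the pair $(U,w)$. ∎

**Lemma 2.2.** Independence and symmetry give

$$I(W;S\mid S_J,U)\ge I(W;S\mid S_J,J)=\sum_{i>n-r}I(W;z_i\mid z_{<i}).$$

The $i$th term equals $I(W,z_{<i};z_i)$, which is nondecreasing in $i$ by symmetry. All $n$ terms sum to $I(W;S)$. ∎

**Lemma 2.4.** Write $\bar P=\mathbb E_UP(U,S_J)$ and $t(S)=\mathrm{TV}(\bar P,Q(S))$. Let $R=(Q(S)-\bar P)_+/t(S)$, or $R=P_0$ if $t(S)=0$.

Draw $w\sim P(U,S_J)$ and keep it with probability $\frac{d(Q(S)\wedge\bar P)}{d\bar P}(w)$. Otherwise draw from $R$. This implements $Q$, and the rejection probability $t(U,S)$ averages to $t(S)$.

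Use the prior $(1-\tau)P(U,S_J)+\tau P_0$. By the log-sum inequality, the KL term is at most

$$\log\tfrac1{1-\tau}+t(U,S)\big(\log\tfrac1\tau+\mathrm{KL}(R\|P_0)\big).$$

Since $t(S)R\le Q(S)$,

$$t(S)\,\mathrm{KL}(R\|P_0)\le t(S)\log\frac1{t(S)}+\int\log_+\frac{dQ(S)}{dP_0}\,d(Q(S)-\bar P)_+ .$$

By Jensen and Cauchy–Schwarz, the right side has expectation at most $\tau\log\frac1\tau+M\sqrt\tau$. This proves the first claim.

For the second, $L_{S_{\bar J}}$ is unbiased for the simulator's risk. Replacing the simulator's draw by $W$ changes each of the two expectations by at most $\tau$. ∎

## B Reweighted runs and proof of Proposition 3.2

Fix $S$ and list the coordinates of $x\in\mathbb R^{Td}$ in time order. A *state* for example $i$ is a pair $\theta_i=(c_i,y_i)\in[0,\infty)\times\mathbb R$, consisting of a noise reduction and a weight. With $b=(b_t)_t$, set

$$m_\theta(x)=b+\sum_iy_i\phi_i,\qquad V_\theta(x)=I-\sum_ic_i\phi_i\phi_i^\top .$$

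If $V_\theta(x)\succ0$, let $f_\theta(x)$ be the density of $\mathcal N(m_\theta(x),V_\theta(x))$ evaluated at the same point $x$. Otherwise let $f_\theta(x)=0$.

When all states equal $(0,1)$, we obtain the density $f_*$ of the learner's trajectory. When $\theta_i=(0,0)$, the function $f_\theta$ does not depend on $z_i$.

**Lemma B.1.**

*(i) $\int f_\theta(x)\,dx\le1$.*

*(ii) Let $c\ge c_i$, and let $\theta(y)$ be $\theta$ with its $i$th state replaced by $(c,y)$. At every $x$ where $V_{\theta(y)}(x)\succ0$,*

$$f_\theta(x)=\int f_{\theta(y)}(x)\,\mathcal N(y_i,c-c_i)(dy).$$

*Proof.* (i) The first $k$ entries of $m_\theta(x)$ and the leading $k\times k$ block of $V_\theta(x)$ depend only on the first $k-1$ coordinates of $x$. Generate the coordinates in order. At step $k$, abort if this block is not positive definite. Otherwise draw coordinate $k$ from the Gaussian conditional law that these entries prescribe. By the chain rule for the Gaussian $\mathcal N(m_\theta(x),V_\theta(x))$, the density of completing the run at $x$ is $f_\theta(x)$.

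(ii) With $x$ fixed, $b$ and $\Phi$ are constants. The identity then says that Gaussian covariances add under convolution. ∎

A law $\pi$ on states defines a simulator. The seed contains $\theta\sim\pi^n$ and a uniformly random $r$-subset $\bar J$ of $\{i:\theta_i=(0,0)\}$. The simulator runs the procedure in (i) and applies the learner's output map. If the run aborts, it returns a fixed hypothesis. It does the same if fewer than $r$ states equal $(0,0)$, and then takes $\bar J$ uniform in $[n]$. Its error is at most

$$\int\big(f_*-\mathbb E_\theta f_\theta\big)_+dx+\mathbb P\big[\mathrm{Bin}(n,\pi\{(0,0)\})<r\big].\tag{2}$$

**Proof of Proposition 3.2.** Put $c=1/a$, $\gamma=\mathcal N(1,c)$ and $\gamma_0=\mathcal N(0,c)$. Let $\nu$ be the normalization of $(\gamma-p\gamma_0)_+$, whose mass is at least $1-p$. Under $\pi$, the state is $(0,0)$ with probability $p$, and otherwise it is $(c,y)$ with $y\sim\nu$.

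The mixture $\tilde\gamma=p\gamma_0+(1-p)\nu$ is at most $\max(\gamma,p\gamma_0)$. Under $\gamma_0$, the variable $\log(\gamma/\gamma_0)$ has law $\mathcal N(-a/2,a)$. Therefore

$$\mathrm{TV}(\tilde\gamma,\gamma)\le\gamma_0(\gamma<p\gamma_0)\le\tau/n .$$

Where $\|\Phi\|^2<a$, Lemma B.1(ii) applies to all examples at once. There, $f_*$ and $\mathbb E f_\theta$ are the integrals of $f_{((c,y_i))_i}$ against $\gamma^n$ and $\tilde\gamma^n$, respectively. By Lemma B.1(i), this region contributes at most $\mathrm{TV}(\gamma^n,\tilde\gamma^n)\le\tau$ to (2). Its complement contributes at most $\mathbb P[\|\Phi\|^2\ge a\mid S]$. The binomial term is at most $e^{-np/8}$. ∎

## C Proof of Theorem 3.1

*Sketch.* Keeping an example with probability $\alpha$ and weighting it by $1/\alpha$ creates variance $(1-\alpha)/\alpha$ along $\phi_i$. The noise can absorb this when $a(1-\alpha)/\alpha<1$, which gives the fraction $1/(1+a)$. Matching two moments does not control total variation, so we add rare correcting states with a large noise reduction $c$. We cannot afford this reduction for all examples at once. Instead we assign states one at a time, conditionally on a true trajectory, and show that the noise rarely runs out.

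We use two concentration inequalities.

- **Matrix Chernoff** (Tropp, 2012). Let $0\preceq X_i\preceq RI$ be independent matrices in dimension at most $n$, with $\|\mathbb E\sum_iX_i\|\le M$. For $\zeta\in(0,1]$, $\mathbb P[\|\sum_iX_i\|>(1+\zeta)M]\le n\exp(-\zeta^2M/(3R))$.
- **Vector Hoeffding** (Pinelis, 1994). The average of $k$ independent centered vectors of norm at most $\mu$ has squared norm above $2\mu^2\Lambda/k$ with probability at most $2e^{-\Lambda}$.

### C.1 A decomposition of the Gaussian

**Lemma C.1.** *There is a universal $C_0\ge36$ with the following property. Let $p\in(0,1)$, $\alpha=1-p$, $v=p/\alpha^2$, $\Lambda\ge1$, $c\ge C_0\Lambda/\alpha^2$, and $q=C_0\,p\,\alpha^{-3}(\Lambda/c)^{3/2}$. Then $q<1$, and for some probability density $\nu$ the mixture*

$$\tilde\gamma=(1-q)\big[p\,\mathcal N(0,c)+\alpha\,\mathcal N(1/\alpha,c-v)\big]+q\nu$$

*is within total variation $e^{-\Lambda}$ of $\gamma=\mathcal N(1,c)$.*

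*Proof.* The hypothesis gives $q\le C_0^{-1/2}$. Let $\gamma'$ denote the bracket. Put $s=c^{-1/2}$, $h=p/\alpha$ and $\omega=3\sqrt{\Lambda/c}/\alpha\le1/2$. Consider $y=1+u\sqrt c$ with $|u|\le2\sqrt\Lambda$. Then

$$s(1+|u|)\le\omega,\qquad hs(1+|u|)\le p\omega,\qquad vs^2(1+|u|)^2\le p\omega^2 .$$

At $y$, the density of $\mathcal N(0,c)$ relative to $\gamma$ is

$$e^{-su-s^2/2}=1-su+\tfrac{s^2}2(u^2-1)+O(\omega^3).$$

That of $\mathcal N(1/\alpha,c-v)$ is

$$(1-vs^2)^{-1/2}\exp\Big(\frac{u^2}2-\frac{(u-hs)^2}{2(1-vs^2)}\Big)=1+hsu+\tfrac{s^2}2(h^2-v)(u^2-1)+O(p\omega^3).$$

The implied constants are universal. Since $\alpha h=p$ and $\alpha(h^2-v)=-p$, the first- and second-order terms cancel in $\gamma'$. For large enough $C_0$ we obtain $\gamma'\le(1+q)\gamma$ on this interval, and hence $(1-q)\gamma'\le\gamma$ there.

Both components of $\gamma'$ have variance at most $c$ and mean within $1/\alpha\le\sqrt{c\Lambda}/2$ of $1$. So $\gamma'$ has mass at most $e^{-\Lambda}$ outside the interval.

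Let $\nu$ be the normalization of $(\gamma-(1-q)\gamma')_+$, whose mass is at least $q$. Then $\tilde\gamma\le\max(\gamma,(1-q)\gamma')$, which gives the claim. ∎

### C.2 The uncentered case

We first prove the following claim, for any $\Lambda\ge1$ and a sufficiently large $C_1=C_1(\epsilon)$.

**Claim.** *Let $\mu^2=1/(C_1\Lambda^5)$ and $G=\{x:\|\Phi\|^2\le a,\ \max_i\|\phi_i\|\le\mu\}$. If $C_1\Lambda\le r\le(1-\epsilon)n/(1+a)$, then the learner hides $r$ points with error $\mathbb P[x\notin G\mid S]+5ne^{-\Lambda}$.*

**Parameters.** Put $\zeta=\epsilon/8$ and $p=(1-4\zeta)/(1+a)$. Then $\alpha\ge4\zeta$ and $ap/\alpha\le1-4\zeta$. Take $c=C_2\Lambda^3$, with $C_2=C_2(\epsilon)$ so large that Lemma C.1 applies, $q\le\zeta$, and $aqc\le\zeta$. The last condition can be met because $aqc\le C_0(4\zeta)^{-3}C_2^{-1/2}$. We choose $C_1$ after $C_2$.

Let $\pi$ be the following law.

| State | Probability |
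|---|---|
| $(0,0)$ | $(1-q)p$ |
| $(v,1/\alpha)$ | $(1-q)\alpha$ |
| $(c,y)$ with $y\sim\nu$ | $q$ |

Then

$$a\,\mathbb E_\pi c_i\le a\alpha v+aqc\le1-3\zeta .\tag{3}$$

If $\theta_i\sim\pi$ and $Y\mid\theta_i\sim\mathcal N(y_i,c-c_i)$, then $Y\sim\tilde\gamma$. Write $\pi(\cdot\mid Y)$ for the conditional law of $\theta_i$ in this experiment.

Since $r\le(1-3\zeta)\,n(1-q)p$, the binomial term in (2) is at most $e^{-9\zeta^2r/2}\le e^{-\Lambda}$. It remains to bound the integral.

**A coupling.** Let $f_i$ denote $f_\theta$ with states $\theta_1,\dots,\theta_i$ followed by copies of $(0,1)$, so that $f_0=f_*$. In round $i$, let $F(x,y)$ be $f_i(x)$ with $\theta_i=(c,y)$.

Draw $x\sim f_*$, and declare failure if $x\notin G$. Then perform the following steps for $i=1,\dots,n$, stopping at the first failure.

1. Fail if $\|\sum_{j<i}c_j\phi_j\phi_j^\top\|>1-\zeta$.
2. Draw $Y$ from $F(x,y)\gamma(dy)/f_{i-1}(x)$. Fail with probability $(1-\tilde\gamma(Y)/\gamma(Y))_+$.
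3. Fail if $F(x,Y)>(1+\zeta)f_{i-1}(x)$.
4. Draw $\theta_i\sim\pi(\cdot\mid Y)$.

For large $C_1$ we have $c\mu^2\le\zeta/2$. Once step 1 is passed, the covariance $V$ defining $F$ therefore satisfies $V\succeq(\zeta/2)I$. By Lemma B.1(ii), step 2 draws from a probability measure.

Given the past, the measure describing survival of the round with state $\theta_i$ is at most

$$\pi(d\theta_i)\int\min\Big\{\frac{F(x,y)}{f_{i-1}(x)},1+\zeta\Big\}\mathcal N(y_i,c-c_i)(dy)\le\pi(d\theta_i)\min\Big\{\frac{f_i(x)}{f_{i-1}(x)},1+\zeta\Big\}.\tag{4}$$

By induction, the law of $(x,\theta_{\le i})$ restricted to survival is at most $f_i(x)\,dx\,\pi^i(d\theta_{\le i})$. After round $n$, the law of $x$ restricted to survival is dominated by both $f_*$ and $\mathbb Ef_\theta$. Hence

$$\int(f_*-\mathbb Ef_\theta)_+\,dx\le\mathbb P[\text{failure}].\tag{5}$$

**Failure in step 1.** Condition on $x\in G$, and give reduction $0$ to examples left without a state. By (4), for every $t\ge0$,

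$$\mathbb P[c_i>t\mid x,\text{past}]\le\min\{1,(1+\zeta)\,\pi(c_i>t)\}.$$

Successive quantile couplings give i.i.d. variables $\tilde c_i\in[0,c]$ with $\tilde c_i\ge c_i$ and $\mathbb E\tilde c_i\le(1+\zeta)\mathbb E_\pi c_i$. By (3), $\|\mathbb E\sum_i\tilde c_i\phi_i\phi_i^\top\|\le1-2\zeta$.

Apply matrix Chernoff in the span of the $\phi_i$. The probability of ever failing in step 1 is at most

$$n\exp\Big(-\frac{\zeta^2(1-2\zeta)}{3c\mu^2}\Big)\le ne^{-\Lambda}.$$

**Failure in step 2.** On reaching this step, $(\theta_{<i},x,Y)$ has law at most $\pi^{i-1}(d\theta_{<i})\,F(x,y)\,dx\,\gamma(dy)$. Integrate out $x$ using Lemma B.1(i). The failure probability per round is at most $\mathrm{TV}(\gamma,\tilde\gamma)\le e^{-\Lambda}$.

**Failure in step 3.** Fix $\theta_{<i}$, and let $E$ be the set of $x\in G$ that pass step 1. For $x\in E$, the function $y\mapsto\log F(x,y)$ is quadratic with second derivative $-H$, where

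$$0\le H=\phi_i^\top V^{-1}\phi_i\le H_0:=2\mu^2/\zeta .$$

Jensen's inequality gives $f_{i-1}(x)\ge F(x,1)e^{-cH_0/2}$. Expanding the quadratic gives, for $k>0$,

$$\frac{F(x,y)^{k+1}}{F(x,1)^k}=F\big(x,\,y+k(y-1)\big)\,e^{k(k+1)H(y-1)^2/2}.$$

By Lemma B.1(i) again,

$$\iint_EF(x,y)\Big(\frac{F(x,y)}{f_{i-1}(x)}\Big)^kdx\,\gamma(dy)\le\frac{e^{kcH_0/2}}{\sqrt{1-k(k+1)cH_0}}\le2,$$

provided $k(k+1)cH_0\le1/2$. Take $k=\Lambda/\log(1+\zeta)$. The proviso holds for large $C_1$, because $cH_0=2C_2/(\zeta C_1\Lambda^2)$. By Markov's inequality, the failure probability per round is at most $2(1+\zeta)^{-k}=2e^{-\Lambda}$.

In total, $\mathbb P[\text{failure}]\le\mathbb P[x\notin G\mid S]+4ne^{-\Lambda}$. With (2) and (5), this proves the Claim.

### C.3 Centering

Take $C$ large, and in particular $C\ge\max\{4C_1(\epsilon/3),24/\epsilon^2\}$. Let $n_0=\lceil\epsilon r/4\rceil\le\epsilon r/3$. Add $n_0$ i.i.d. uniform indices to the seed, and let $\hat\phi$ be the average of the corresponding $\phi_i$.

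Replacing $b$ by $b+n\hat\phi$ and each $\phi_i$ by $\phi_i'=\phi_i-\hat\phi$ leaves the learner unchanged. In particular, $x$ is independent of the sampled indices given $S$. Once the sampled examples are read and treated as constants, the new description is again that of a noisy additive learner.

Suppose $\|K\|\le a$ and $\max_iK_{ii}\le\bar\mu^2:=1/(C\Lambda^5)$. Then $\|\phi_i'\|\le2\bar\mu$, and

$$\sum_i\phi_i'\phi_i'^\top=\sum_i(\phi_i-\bar\phi)(\phi_i-\bar\phi)^\top+n(\hat\phi-\bar\phi)(\hat\phi-\bar\phi)^\top .$$

By vector Hoeffding, except with probability $2e^{-\Lambda}$, this matrix has norm at most

$$a+2n\bar\mu^2\Lambda/n_0\le a':=a+\epsilon n/(3r).$$

Moreover $(1+a')(r+n_0)\le(1-2\epsilon/3)(1+\epsilon/3)n\le(1-\epsilon/3)n$.

Apply the Claim with parameters $\epsilon/3$, $a'$ and $r+n_0$. At least $r$ of the hidden indices were not sampled, and we choose $\bar J$ uniformly among their $r$-subsets. By symmetry, $\bar J$ is uniform. After averaging over the sampled indices, the error exceeds the probability in the theorem by at most $5ne^{-\Lambda}+2e^{-\Lambda}\le\tau$. ∎

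## D Proof of Proposition 3.3

After a translation, assume $\mathbb Eg(z)=0$. Let $u$ be the chosen unit eigenvector and let $N$ be standard normal. Put

$$X=\sum_i\langle u,g(z_i)\rangle,\qquad R=X-\frac a{1+a}\langle u,W\rangle,\qquad s^2=\frac a{1+a}.$$

The Berry–Esseen constant for i.i.d. sums is below $1/2$ (Korolev and Shevtsova, 2012). Replacing a sum of $k$ terms of $X$ by a Gaussian of equal variance therefore changes the probability of any interval by at most $\chi/\sqrt k$.

For the learner, $R=(X-a\langle u,\xi\rangle)/(1+a)$, which has variance $s^2$. Thus

$$\mathbb P[|R|\le s]\ge\mathbb P[|N|\le1]-\chi/\sqrt n .$$

For a simulator, condition on $(U,S_J,W)$. Then $R$ is a constant plus the $r$ unread terms of $X$. Their sum has variance $ar/n\ge(1+\epsilon)s^2$, so

$$\mathbb P[|R|\le s]\le\mathbb P\big[|N|\le(1+\epsilon)^{-1/2}\big]+\chi/\sqrt r .$$

The two normal probabilities differ by at least $0.48\,(1-(1+\epsilon)^{-1/2})\ge\epsilon/8$. Finally, the two joint laws of $(S,W)$ are within total variation $\mathbb E\,\mathrm{err}(S)$. ∎

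## E Proofs for Section 4

We record two facts about $\mathcal N(\sum_i\phi_i,I)$ when the $\phi_i$ are i.i.d. $\mathcal N(0,B/n)$.

First, $\mathbb E\|\phi_i\|\le\sqrt{\operatorname{tr}B/n}$, and $\mathbb E\|\Phi\|\le\sqrt{\|B\|}+\sqrt{\operatorname{tr}B/n}$ (Gordon, 1985). By Gaussian concentration, each of these norms exceeds its mean by $t\sqrt{\|B\|/n}$ with probability at most $e^{-t^2/2}$. So, except with probability $(n+1)e^{-t^2/2}$,

$$\|\Phi\|\le\sqrt{\|B\|}+\omega,\qquad\max_i\|\phi_i\|\le\omega,\qquad\text{where }\omega=(1+t)\sqrt{\operatorname{tr}B/n}.\tag{6}$$

Note that $\|K\|\le\|\Phi\|^2$ and $K_{ii}\le4\max_j\|\phi_j\|^2$.

Second, the log-likelihood ratio against $P_0=\mathcal N(0,I)$ is $\langle m,\xi\rangle+\|m\|^2/2$ with $m\sim\mathcal N(0,B)$. Hence Lemma 2.4 applies with $M=1+\operatorname{tr}B$.

**Theorem 4.1, lower bound.** Center $g$, diagonalize $A$, and put $X=\sum_ig(z_i)$. Let $X_+$ consist of the coordinates with $\rho(1+a_j)>1$. Every implementation gives $(X,W)$ the same law. By data processing and the chain rule,

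$$I(W;S\mid S_J,U)\ge I(X_+;W\mid S_J,U)\ge I(X_+;W)-I(X_+;S_J,U).$$

Each coordinate of $X_+$ contributes $\frac12\log(1+a_j)$ to the first term on the right and $\frac12\log(1/\rho)$ to the second.

**Theorem 4.1, upper bound.** Define $a_*\ge0$ by $\rho(1+a_*)=1-\epsilon$. Let $s_j=\min(1,a_*/a_j)$, with $s_j=1$ if $a_j=0$. Using independent standard Gaussian noise, set

$$W_j'=\sqrt{s_j}\,X_j+\xi_j',\qquad W_j''=\sqrt{1-s_j}\,X_j+\xi_j''.$$

Then $W_j=\sqrt{s_j}\,W_j'+\sqrt{1-s_j}\,W_j''$ defines a draw from $Q(S)$.

The kernel of $W'$ has $B=\operatorname{diag}(\min(a_j,a_*))$, so $\operatorname{tr}B\le n/(C'\log^6n)$. Take $\tau=n^{-6}$ and $t=\sqrt{2\log((n+1)/\tau)}$ in (6). Then $\omega^2=O(1/(C'\log^5n))$. For large $C'$, except with probability $\tau$, the diagonal condition of Theorem 3.1 holds and

$$\|K\|\le a_*+2\omega(1+a_*)\le a:=a_*+\epsilon/(2\rho).$$

Since $\rho(1+a)=1-\epsilon/2$, Theorem 3.1 with parameter $\epsilon/2$ hides $r$ points with expected error at most $2\tau$. Lemma 2.4 then implements $W'$ with $I(W';S\mid S_J,U)\le1/n$.

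Generate $W''$ with fresh noise. The two outputs are conditionally independent given $(S,U)$, so

$$I(W;S\mid S_J,U)\le\frac1n+I(W'';S\mid S_J,U)=\frac1n+\frac12\sum_j\log\big(1+\rho(a_j-a_*)_+\big).$$

By the definition of $a_*$, the $j$th logarithm equals $\log_+(\rho(1+a_j)+\epsilon)$. ∎

**Example 4.3.** Here $B=2I_n$, so $\mathbb E\|\Phi\|\le2\sqrt2$. Gaussian concentration with $t=\sqrt n/10$ gives $\|\Phi\|^2<9$ except with probability $e^{-n/200}$. Apply Proposition 3.2 with $a=9$, $\tau=n^{-6}$ and $r=\lfloor np/2\rfloor=ne^{-O(\sqrt{\log n})}$. Then apply both parts of Lemma 2.4, and take $\beta=1-r^{-1/2}$ in (1). ∎

**Corollary 4.4.** Let $P'(U,S_J)$ be the simulator that Theorem 3.1 provides for $\mathcal N\big(w_0+\sum_i\psi_i(z_i),\frac{\sigma^2}2I\big)$. Put

$$P(U,S_J)=P'*\mathcal N\big(0,\tfrac{\sigma^2}2I\big),\qquad Q(U,S)=P'*\mathcal N\big(\Delta(S),\tfrac{\sigma^2}2I\big).$$

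By data processing, the KL term is at most $\|\Delta(S)\|^2/\sigma^2$. Here $K$ is a function of $S$ alone. When it satisfies both conditions, $\mathbb E_UQ(U,S)$ is within total variation $\tau$ of $Q(S)$. Apply (1). ∎

## F Frequently Asked Questions

**How can a posterior depend on points that are never read?** Each point is read under some seeds. The kernel $Q(S)$ averages over seeds, so it depends on the whole sample. Any one run of the simulator ignores $r$ points.

**Does this show that the training error is close to the risk?** No. The empirical term in (1) is computed on points that the seed has left out, so it behaves like a test error. In the terminology of Dziugaite et al., the excess bias becomes the true generalization gap. The bound pays this gap in place of a worst-case estimate of it.

**Why not simply hold out $r$ points?** That changes the learner, and a bound for the new learner need not apply to the old one. Theorem 3.1 preserves the law of the entire trajectory on the given sample, up to the stated error.

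**What is not proved?** The lower bounds concern one-step learners. A particular iterative learner may hide more than $n/(1+\|K\|)$ points, especially if it releases only its last iterate. The formula of Theorem 4.1 is proved only for Gaussian updates. We have not optimized $C(\epsilon)$ or the powers of $\log n$, and we make no claim about numerical bounds at practical sample sizes.
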